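# A Sharp GAE Threshold for Constrained Update Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained update projection (CUP) is a safe reinforcement learning method that improves a policy and then projects it onto a surrogate of the safe set. The surrogate depends on the parameter $\lambda$ of the generalized advantage estimator (GAE). We ask for which $\lambda$ the exact iteration is stable, and find a sharp threshold at $\lambda=1/2$. For generic finite problems and a small step size $\eta$, we prove that 1) if $\lambda\le 1/2$, the last iterate converges linearly to the optimal policy under any number of constraints, with violation $O(\eta)$ throughout; 2) under one constraint, the rescaled cost follows a skew tent map, and the long-run violation jumps from zero to an explicit multiple of $\eta$ at an explicit value of $\lambda$; 3) for every $\lambda>1/2$, two constraints suffice to drive almost every safe initial policy to a violation that does not shrink with $\eta$. Damping the projection restores convergence for every $\lambda<1$.

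## 1 Introduction

Safe reinforcement learning (RL) maximizes a return subject to budgets on expected costs (Altman, 1999). A common approach replaces the costs by surrogates computed from the current policy (Achiam et al., 2017; Yang et al., 2020). CUP (Yang et al., 2022) builds its surrogate from GAE (Schulman et al., 2016). This introduces a $\lambda$-version $d^\lambda_\pi$ of the state distribution and an effective discount $\tilde\gamma$. Its experiments use $\lambda=0.95$.

The parameter $\lambda$ is usually viewed as trading variance against critic bias, so one might expect it to be harmless when critics and expectations are exact. In CUP, however, it also changes the set onto which the policy is projected. This raises a question that bounds on a single update do not address: *for which $\lambda$ does repeated update and projection settle at the optimal safe policy?*

In Section 3, Proposition 1 shows that the surrogate underestimates changes in cost by a factor of up to $1/(1-\lambda)$. The projection overshoots by the same factor, and stability depends on whether this factor is below two. **(i)** Theorem 1 proves global linear convergence for $\lambda\le1/2$. **(ii)** Theorem 2 locates the threshold of each one-constraint problem and finds the size of the violation beyond it. **(iii)** Theorem 3 shows that $1/2$ cannot be improved, and that with two constraints small steps give no protection.

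Section 4 repairs the algorithm for large $\lambda$. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Safe Reinforcement Learning

Consider a finite constrained Markov decision process (CMDP) with discount $\gamma\in(0,1)$ and initial distribution $\rho$. Let $\Pi$ be the set of stationary policies, and $\Pi^\circ$ the subset with all probabilities positive. A policy $\pi$ has transition matrix $P_\pi$, unnormalized occupancy $\mu_\pi=\rho(I-\gamma P_\pi)^{-1}\ge\rho$, return $J(\pi)$ and cost returns $J^{\mathbf c}(\pi)\in\mathbb R^m$. For budgets $b\in\mathbb R^m$, put
$$y(\pi)=J^{\mathbf c}(\pi)-b,\qquad \mathcal V(\pi)=\big|[y(\pi)]_+\big|.$$
Here $|\cdot|$ is the Euclidean norm and $[\cdot]_\pm$ are the positive and negative parts. The goal is to maximize $J$ over *feasible* policies, those with violation $\mathcal V=0$.

Let $A_\pi(s,a)\in\mathbb R$ and $B_\pi(s,a)\in\mathbb R^m$ be the reward and cost advantages. Write $\langle p,f\rangle_s=\sum_a p(a|s)f(s,a)$. The identity of Kakade and Langford (2002) states that
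$$J(p)-J(\pi)=\sum_s\mu_p(s)\langle p,A_\pi\rangle_s,\qquad y(p)-y(\pi)=\sum_s\mu_p(s)\langle p,B_\pi\rangle_s. \tag{1}$$

### 2.2 GAE and Constrained Update Projection

For $\lambda\in[0,1]$, Yang et al. (2022) define
$$\tilde\gamma=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\quad P^{(\lambda)}_\pi=(1-\gamma\lambda)\sum_{t\ge0}(\gamma\lambda)^tP_\pi^{t+1},\quad d^\lambda_\pi=(1-\tilde\gamma)\rho\big(I-\tilde\gamma P^{(\lambda)}_\pi\big)^{-1}.$$
Their cost surrogate weights states by $w_\pi=d^\lambda_\pi/(1-\tilde\gamma)$. With exact critics, the conditional mean of GAE is the advantage. Writing $\mathrm{KL}(p,q)[s]=\langle p,\log(p/q)\rangle_s$, we study the following update from $\pi=\pi_k$ to $\pi'=\pi_{k+1}$.

**Step 1: Improvement.**
$$q=\arg\max_{p\in\Pi}\sum_s w_\pi(s)\Big(\langle p,A_\pi\rangle_s-\eta^{-1}\mathrm{KL}(\pi,p)[s]\Big). \tag{2}$$

**Step 2: Projection.**
$$\pi'=\arg\min_{p\in\Pi}\sum_s w_\pi(s)\mathrm{KL}(q,p)[s]\quad\text{s.t.}\quad \hat y_\pi(p):=y(\pi)+\sum_s w_\pi(s)\langle p,B_\pi\rangle_s\le0. \tag{3}$$

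Section 4.1 of Yang et al. (2022) states CUP in a *square-root form*. With $\chi(p)=\mathbb E_{s\sim d^\lambda_\pi}\mathrm{KL}(\pi,p)[s]$, it maximizes $\mathbb E_{s\sim d^\lambda_\pi}\langle p,A_\pi\rangle_s-\alpha_k\sqrt{\chi(p)}$ and adds a margin $\beta_k\sqrt{\chi(p)}$ to the constraint. By the first-order conditions, any maximizer $q\ne\pi$ solves (2) with $\eta=2\sqrt{\chi(q)}/\alpha_k$.

We hold $\eta$ fixed and set the margin to zero. The margin is also absent from their Algorithm 1 and tends to zero in their Remark 2. Below, "CUP" means (2)–(3), except in Theorem 3(b), which treats the square-root form itself.

## 3 The Stability Threshold

### 3.1 Some Additional Notations

We call a CMDP *regular* if:

- **(R1)** $\rho>0$, and there is a unique optimal feasible policy $\pi_\star$.
- **(R2)** At every feasible $\pi$, the components $B^i_\pi$ with $y_i(\pi)=0$ are linearly independent on $\operatorname{supp}\pi=\{(s,a):\pi(a|s)>0\}$.

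Feasible problems with $\rho>0$ are regular for almost all budgets and rewards (Appendix A.1).

A subscript $\star$ denotes evaluation at $\pi_\star$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the CMDP and the weights, as does the meaning of "sufficiently small $\eta$". "Almost every" refers to Lebesgue measure on $\Pi$. For a large enough constant $C$, put
$$K=\Big\lceil \frac C\eta\log\frac1{\eta\min_{s,a}\pi_0(a|s)}\Big\rceil .$$

Suppose that $m=1$ and $y(\pi_\star)=0$. Then $\pi_\star$ randomizes at exactly one state $s_\star$ and has a Lagrange multiplier $\theta>0$ (Lemma 2). In this case define
$$\tau=\lambda\Big(1-\frac{\rho(s_\star)}{\mu_\star(s_\star)}\Big),\qquad \sigma=\frac{\tau}{1-\tau},\qquad g=\theta\,\mu_\star(s_\star)\langle\pi_\star,B_\star^2\rangle_{s_\star}>0. \tag{4}$$

### 3.2 Main Results

**Proposition 1.** *For every policy,*
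$$w_\pi=\lambda\rho+(1-\lambda)\mu_\pi. \tag{5}$$

*Proof.* Summing the series gives $I-\tilde\gamma P^{(\lambda)}_\pi=(I-\gamma P_\pi)(I-\gamma\lambda P_\pi)^{-1}$. The inverse of this matrix is $\lambda I+(1-\lambda)(I-\gamma P_\pi)^{-1}$. ∎

By (1), the weight that is correct to first order is $\mu_\pi$. Proposition 1 gives $w_\pi\le\mu_\pi$. It also gives $2w_\pi>\mu_\pi$ when $\lambda\le1/2$ and $\rho>0$.

**Theorem 1 (Convergence up to the Threshold).** *Consider a regular CMDP with any number of constraints, and let $\lambda\le1/2$. For all sufficiently small $\eta$ and every feasible $\pi_0\in\Pi^\circ$, every CUP update is well defined, and*
$$\mathcal V(\pi_k)\le C\eta\quad(k\ge0),\qquad |\pi_k-\pi_\star|\le Ce^{-c\eta(k-K)}\quad(k\ge K).$$

*Proof.* See Appendix B. ∎

With one constraint, the outcome is decided by the single state $s_\star$.

**Theorem 2 (One Constraint).** *Consider a regular CMDP with $m=1$ and $y(\pi_\star)=0$, and let $\lambda\in[0,1]$. For all sufficiently small $\eta$ and every feasible $\pi_0\in\Pi^\circ$, every update is well defined and $\mathcal V(\pi_k)\le C\eta$. Moreover:*

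*(a) For $k\ge K$, the rescaled cost $\xi_k=y(\pi_k)/(g\eta)$ satisfies*
$$\xi_{k+1}=T(\xi_k)+O(\sqrt\eta),\qquad T(\xi)=\min\{\xi+1,\,-\sigma\xi\}. \tag{6}$$

*(b) If $\tau<1/2$, then $|\pi_k-\pi_\star|\le Ce^{-c\eta(k-K)}$ for $k\ge K$.*

*(c) If $\tau>1/2$, then for every $\varepsilon>0$ there is $\eta_\varepsilon>0$ such that, for each $\eta\le\eta_\varepsilon$ and almost every feasible $\pi_0$,*
$$(\tau-\varepsilon)g\eta\le\limsup_{k\to\infty}\big(J^{\mathbf c}(\pi_k)-b\big)\le(\tau+\varepsilon)g\eta .$$

*Proof.* See Appendix C. ∎

Thus, in units of $g\eta$, the long-run violation jumps from $0$ to $1/2$ as $\tau$ crosses $1/2$. It can still be made small by reducing $\eta$. With two constraints this is no longer true.

**Theorem 3 (Failure above the Threshold).** *For every $\lambda\in(1/2,1]$ there are a regular CMDP with two states, two actions and two constraints, and constants $v_0,\bar\beta>0$, with the following properties.*

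*(a) For every sufficiently small $\eta$ and almost every feasible $\pi_0$, some CUP iterate has $\mathcal V(\pi_k)\ge v_0$.*

*(b) There is an open set of initial policies, with $\pi_\star$ in its closure, from which the square-root form reaches $\mathcal V(\pi_k)\ge v_0$ for every choice of $\alpha_k>0$ and $\beta_k\in[0,\bar\beta]$.*

*Proof.* See Appendix D. ∎

**Remark 1.** With $\beta_k=0$, Theorem 2 of Yang et al. (2022) would make every iterate feasible, which the results above contradict. Their underlying cost bound (Proposition 2) fails for large $\lambda$. At $\lambda=1$ in a one-state problem, it asserts $\langle p,B_\pi\rangle/(1-\gamma)\le\langle p,B_\pi\rangle$ for all $p$. We use none of their bounds.

## 4 Damped Constrained Update Projection

A large $\lambda$ can be kept if the projection corrects only part of the residual. Leave Step 1 unchanged, and replace the constraint in Step 2 by
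$$\omega\,y(\pi)+\sum_sw_\pi(s)\langle p,B_\pi\rangle_s\le0 .$$

**Corollary 1.** *If $0<\lambda<1$ and $0<\omega\le2(1-\lambda)$, the conclusions of Theorem 1 hold for the damped update on every regular CMDP.*

*Proof.* The damped update is (2)–(3) with weight $w_\pi/\omega$, and (5) gives $2w_\pi/\omega>\mu_\pi$. Appendix B proves Theorem 1 for every smooth weight with this property. ∎

## 5 Related Work

**Projection methods.** The two-step scheme comes from PCPO (Yang et al., 2020), whose analysis gives one-step bounds and convergence to stationary points. Correcting a fraction of the residual is also used in CSPO (Belouadah et al., 2026). Resolvent identities like Proposition 1 are standard when two discount factors are compared (see Tang et al., 2021). We know of no earlier stability threshold in $\lambda$ for these methods.

**Last-iterate convergence.** Ding et al. (2023) prove a problem-dependent linear rate for an optimistic primal-dual method, stated for one constraint. Gladin et al. (2023) obtain a linear rate for several constraints with nested loops. Lu et al. (2026) treat several constraints with a single loop and without assuming $\rho>0$, at a polynomial rate. Theorem 1 combines a linear rate, several constraints, one round of policy evaluation per update, and $O(\eta)$ violation at every iterate. The price is regularity, a feasible start and problem-dependent constants. Our KL potential is the usual one for natural policy gradient (Agarwal et al., 2021).

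**Relaxation and tent maps.** The role of the factor two, and the distance argument behind Lemmas 3 and 5, go back to the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). Here the factor varies with the state and the policy. Skew tent maps are classical (Ito et al., 1979), and Lemma 6 is a standard type of estimate for them. Chaos is known for multiplicative weights (Palaiopanos et al., 2017) and affine scaling (Bruin et al., 2014) at large step sizes. The instability found here persists at arbitrarily small ones.

## 6 Example

Take one state and actions $a\in\{0,1\}$, with reward and cost both equal to $a$ and budget $b=1/(2(1-\gamma))$. Then $\pi_\star(1)=1/2$, $\theta=1$, $\tau=\gamma\lambda$ and $g=1/(4(1-\gamma))$. In the coordinate $t=\pi(1)-1/2$, CUP is exactly
$$t'=\min\{\tilde t,-\sigma t\},\qquad\text{where }\ \tilde t=t+\eta\big(\tfrac14-\tilde t^{\,2}\big).$$
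Let $\gamma=0.99$. At $\lambda=0.5$ the iterates converge. At $\lambda=0.95$ we have $\sigma\approx15.8$, so a tiny unused budget becomes a violation almost sixteen times as large in one update. For small $\eta$, almost every feasible start leads to violations of about $23.5\,\eta$ infinitely often.

## 7 Conclusion

The GAE parameter sets the relaxation factor of CUP's projection. For small steps, the iteration is convergent and $O(\eta)$-safe on all regular CMDPs exactly when $\lambda\le1/2$. Our results concern tabular policies, exact critics and exactly solved projections. They do not cover implementations that replace the projection by one dual gradient step.

## A Preliminaries

In Appendices A and B the CMDP is regular, and $w_\pi$ is any positive weight that is smooth on $\Pi$. The functions $\mu_\pi,A_\pi,B_\pi,y$ are analytic on a neighborhood of the compact set $\Pi$ in its affine hull. Since $\mu_\pi\ge\rho>0$, the map $\pi\mapsto\mu_\pi(s)\pi(a|s)$ is a bi-Lipschitz bijection onto the polytope of occupancy measures. On that polytope the CMDP is a linear program (Altman, 1999).

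### A.1 Regularity

Suppose (R2) fails at $\pi$, with active set $I$. By (1), a nontrivial combination of the active cost returns is constant over the policies supported in $\operatorname{supp}\pi$. So the affine hull of their vectors $J^{\mathbf c}_I$ is a proper affine subspace, and it contains $b_I$. There are finitely many supports and active sets, so (R2) holds for almost every $b$. Uniqueness holds for almost every reward, because a generic linear functional has one maximizer on a polytope.

For a state weight $f$, let $M_f=\sum_sf(s)\langle\pi,B_\pi B_\pi^\top\rangle_s$. By (R2) and compactness, there is $c_0>0$ such that
$$e\cdot[y(\pi)]_-+e^\top M_fe\ge c_0 \tag{7}$$
for all unit vectors $e\ge0$, all $\pi$ with $\mathcal V(\pi)\le c_0$, and $f\in\{\mu_\pi,w_\pi\}$.

### A.2 One Update

We omit the subscript $\pi$, and write $y'=y(\pi')$ and $\hat y=\hat y_\pi(\pi')$.

**Lemma 1.** *If $\pi\in\Pi^\circ$ and $\eta+\mathcal V(\pi)$ is sufficiently small, then $\pi'\in\Pi^\circ$ is well defined. There is a multiplier $\nu\ge0$ with $\nu\cdot\hat y=0$ and $h:=\eta+|\nu|\le C(\eta+\mathcal V(\pi))$ such that, entrywise,*
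$$\pi=q\big(1-\eta(A-\langle q,A\rangle_s)\big),\qquad q=\pi'\big(1+\nu\cdot(B-\langle\pi',B\rangle_s)\big), \tag{8}$$
$$\pi'=\pi\big(1+\eta A-\nu\cdot B+O(h^2)\big), \tag{9}$$
$$\hat y=y-M_w\nu+O(\eta+h^2),\qquad y'=y-M_\mu\nu+O(\eta+h^2). \tag{10}$$

*Proof.* Problem (2) has a unique solution, which is positive. For each $\nu\ge0$, the Lagrangian of (3) likewise has a unique positive minimizer $p_\nu$. The first-order conditions are (8), with $p_\nu$ in place of $\pi'$.

For small $h$ they give $q/\pi=1+O(\eta)$ and $p_\nu/\pi=1+O(h)$. Advantages have $\pi$-mean zero, so $\langle q,A\rangle_s=O(\eta)$ and $\langle p_\nu,B\rangle_s=O(h)$. Substituting back gives (9) for $p_\nu$. Then (1) and (3) give (10) for $p_\nu$.

The dual function is concave with gradient $\hat y_\pi(p_\nu)$. Maximize it over $\{\nu\ge0:|\nu|\le R\}$, where $R=C'(\eta+\mathcal V(\pi))\le1$. At $\nu=Re$ with $|e|=1$, (7) and (10) give
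$$e\cdot\hat y_\pi(p_\nu)\le\mathcal V(\pi)-c_0R+C(\eta+R^2)<0,$$
provided $C'$ is large and $R$ is small. Hence the maximizer has $|\nu|<R$. It therefore satisfies $\hat y_\pi(p_\nu)\le0$ and $\nu\cdot\hat y_\pi(p_\nu)=0$, so $p_\nu$ is the unique solution of (3). ∎

### A.3 The Optimal Policy

From now on, $I$ is the active set at $\pi_\star$. Let $\delta(\pi)$ be the sum of $\pi(a|s)$ over pairs outside $\operatorname{supp}\pi_\star$. Let $U$ be the space of functions supported on $\operatorname{supp}\pi_\star$ that sum to zero at each state. The derivative of $y_I$ at $\pi_\star$ along $U$ is
$$L:U\to\mathbb R^I,\qquad Lu=\sum_{s,a}\mu_\star(s)u(s,a)B^I_\star(s,a).$$

**Lemma 2.** *There are $\theta\ge0$, positive exactly on $I$, and $\Gamma(s,a)\ge0$, positive exactly off $\operatorname{supp}\pi_\star$, such that $A_\star=\theta\cdot B_\star-\Gamma$. The map $L$ is bijective, and for all $\pi\in\Pi$,*
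$$|\pi-\pi_\star|\le C\big(\delta(\pi)+|y_I(\pi)|\big),\qquad J_\star-J(\pi)\ge c|\pi-\pi_\star|-C\mathcal V(\pi). \tag{11}$$

*Proof.* A solvable linear program has a strictly complementary optimal primal-dual pair (Goldman and Tucker, 1956). By (R1), its primal part corresponds to $\pi_\star$. Let $\theta$ and $\Gamma$ be the multipliers of the cost and nonnegativity constraints. Since $\Gamma$ vanishes on $\operatorname{supp}\pi_\star$, the flow multipliers are the value function of $\pi_\star$ for the Lagrangian reward. This gives $A_\star=\theta\cdot B_\star-\Gamma$, and then by (1),
$$J_\star-J(\pi)=\sum_s\mu_\pi(s)\langle\pi,\Gamma\rangle_s-\theta\cdot y(\pi)\ge c\big(\delta(\pi)+|y_I(\pi)|\big)-C\mathcal V(\pi).$$

Consider a direction in the affine hull of the occupancy polytope that vanishes off $\operatorname{supp}\pi_\star$ and preserves the active costs. By the displayed identity, a small move from the optimum in this direction is feasible and optimal. The direction is therefore zero. This injectivity gives the first inequality in (11), and the display gives the second.

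If $Lu=0$, then $y_I(\pi_\star+tu)=O(t^2)$, so (11) forces $u=0$. If $e\perp LU$, then $e\cdot B_\star^I$ is constant on the support at each state. Its $\pi_\star$-mean is zero, so it vanishes there, and (R2) gives $e=0$. ∎

In particular, $|I|=1$ implies $\dim U=1$, so exactly one state randomizes.

## B Proof of Theorem 1

Theorem 1 follows from Lemmas 3–5, because $\lambda\le1/2$ implies $2w_\pi>\mu_\pi$.

**Lemma 3.** *Assume that (i) $2w_\pi>\mu_\pi$ on $\Pi$, or (ii) $m=1$ and $w_\pi\le\mu_\pi$ on $\Pi$. For small $\eta$ and feasible $\pi_0\in\Pi^\circ$, all updates are defined, and $\mathcal V(\pi_k)+|\nu_k|\le C\eta$.*

*Proof.* By Lemma 1 it suffices to bound $\mathcal V(\pi_k)$. In case (ii), (10) gives
$$y'=\hat y-(M_\mu-M_w)\nu+O(\eta+h^2)\le C\big(\eta+\mathcal V(\pi)^2\big),$$
and induction finishes the proof. Now assume (i).

**Step 1: Measure the distance to feasibility.** For $\mathcal V(\pi)\le c_0/2$, define
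$$\psi(\pi)=\max_{\phi\ge0}\big\{\phi\cdot y-\tfrac12\phi^\top M_\mu\phi\big\}.$$
By (7), every unit $e\ge0$ with $e\cdot y>0$ has $e^\top M_\mu e\ge c_0/2$. So the maximum is attained at some $|\phi|\le C\mathcal V$, and $\psi\le C\mathcal V^2$. Testing a small multiple of $[y]_+$ gives $\psi\ge c\mathcal V^2$.

**Step 2: Bound its change.** Let $\eta+\mathcal V(\pi)$ be small. Both $y$ and $y'$ lie within $O(h)$ of $\hat y\le0$, so both violations are $O(h)$. Let $\phi=O(h)$ attain $\psi(\pi')$. By (9) and (10),
$$\psi(\pi')=\phi\cdot y-\phi^\top M_\mu\nu-\tfrac12\phi^\top M_\mu\phi+O(h\eta+h^3).$$
Complementarity gives $\nu\cdot y=\nu^\top M_w\nu+O(h\eta+h^3)$. Testing $\phi+\nu$ in the definition of $\psi(\pi)$ therefore yields
$$\psi(\pi')\le\psi(\pi)-\nu^\top M_{w-\mu/2}\,\nu+O(h\eta+h^3).$$

**Step 3: Contract.** If $\nu_i>0$, then $\hat y_i=0$, so $|y_i|=O(h)$. Hence (7) gives $\nu^\top M_\mu\nu\ge c|\nu|^2$. Compactness and (i) give $w-\mu/2\ge c\mu$. Absorbing the error terms, we obtain $\psi(\pi')\le\psi(\pi)-c|\nu|^2+C\eta^2$. Since $\psi(\pi)\le Ch^2$,
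$$\psi(\pi')\le(1-c)\psi(\pi)+C\eta^2 .$$
As $\psi(\pi_0)=0$, induction gives $\psi(\pi_k)\le C\eta^2$. This also maintains the smallness needed in Step 2. ∎

**Lemma 4.** *Under the assumptions of Lemma 3, for $k\ge K$ we have $|\pi_k-\pi_\star|\le C\sqrt\eta$ and $\delta(\pi_k)\le Ce^{-c\eta(k-K)}$.*

*Proof.* **Step 1: Approach the optimum.** Let $\Phi_k=\sum_s\mu_\star(s)\mathrm{KL}(\pi_\star,\pi_k)[s]$. By (9) and (1),
$$\Phi_{k+1}-\Phi_k=-\eta\big(J_\star-J(\pi_k)\big)+\nu_k\cdot\big(y_\star-y(\pi_k)\big)+O(\eta^2).$$
Here $\nu_k\cdot y_\star\le0$, and $\nu_k\cdot y(\pi_k)=O(\eta^2)$ by complementarity. The potential is Lipschitz near $\pi_\star$, so $|\pi_k-\pi_\star|\ge c\min\{\Phi_k,1\}$. With (11), this gives
$$\Phi_{k+1}\le\Phi_k-c\eta\min\{\Phi_k,1\}+C\eta^2 .$$
Since $\Phi_0\le C\log(1/\min\pi_0)$, we get $\Phi_k\le C\eta$ for $k\ge K$. Pinsker's inequality proves the first claim.

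**Step 2: Eliminate suboptimal actions.** Call $\pi\in\Pi^\circ$ *near-optimal* if $|\pi-\pi_\star|\le C\sqrt\eta$ and $\mathcal V(\pi)\le C\eta$, with the constants just obtained. At such a policy, $\nu$ vanishes off $I$. By (9) and Lemma 2,
$$\pi'/\pi-1=(\eta\theta-\nu)\cdot B_\star-\eta\Gamma+O(\eta^{3/2}). \tag{12}$$
Taking logarithms and summing gives, for some $\phi$ supported on $I$,
$$\log(\pi_{K+n}/\pi_K)=\phi\cdot B_\star-n\eta\Gamma+O(n\eta^{3/2}).$$
On $\operatorname{supp}\pi_\star$ the left side is bounded and $\Gamma=0$. So (R2) gives $|\phi|\le C(1+n\eta^{3/2})$. Off the support $\Gamma\ge c$, and therefore $\log\pi_{K+n}\le C-cn\eta$. ∎

**Lemma 5.** *Assume in addition that $2w_\star(s)>\mu_\star(s)$ at each state where $\pi_\star$ randomizes. Then $|\pi_k-\pi_\star|\le Ce^{-c\eta(k-K)}$ for $k\ge K$.*

*Proof.* **Step 1: Choose coordinates.** Give $U$ the inner product
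$$(u_1,u_2)=\sum_{\operatorname{supp}\pi_\star}\mu_\star(s)\,u_1(s,a)u_2(s,a)/\pi_\star(a|s),$$
with norm $\|\cdot\|$. The adjoint of $L$ is $L^\dagger\phi=\pi_\star\,(\phi\cdot B_\star^I)$. Let $W$ be multiplication by $w_\star(s)/\mu_\star(s)$. Elements of $U$ vanish at non-randomizing states, so $2W-1$ is positive definite on $U$.

For a near-optimal $\pi$, put $\delta=\delta(\pi)$ and
$$u=L^{-1}y_I,\qquad u'=L^{-1}y'_I,\qquad v=L^{-1}\hat y_I .$$
The entries of $\pi'-\pi$ off $\operatorname{supp}\pi_\star$ are $O(\eta\delta)$. Transferring them to one supported action in each state gives $d\in U$ with $\pi'-\pi=d+O(\eta\delta)$. By (1) and (3),
$$u'-u=d+O(\sqrt\eta\|d\|+\eta\delta),\qquad v-u=Wd+O(\sqrt\eta\|d\|+\eta\delta).$$
Together with (12), the first relation gives $u'-u=L^\dagger(\eta\theta-\nu)_I+O(\eta^{3/2})$.

**Step 2: Contract.** We have
$$\|u'\|^2-\|u\|^2=2(v,u'-u)-2(v-u,u'-u)+\|u'-u\|^2 .$$
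Since $\nu\cdot\hat y=0$, $\hat y\le0$ and $\theta_I>0$,
$$(v,u'-u)=\eta\,\theta\cdot\hat y+O(\eta^{3/2}\|v\|)\le-c\eta\|v\|.$$
The other two terms sum to
$$-(d,(2W-1)d)+O\big(\sqrt\eta\|d\|^2+\eta\delta\|d\|+\eta^2\delta^2\big)\le-c\|d\|^2+C\eta^2\delta^2 .$$
Also $\|u\|\le\|v\|+C\|d\|+C\eta\delta$ and $\|v\|\le C$. Hence
$$\|u'\|^2\le(1-c\eta)\|u\|^2+C\eta^2\delta^2 .$$
Lemma 4 now gives $|y_I(\pi_k)|\le Ce^{-c\eta(k-K)}$, and (11) completes the proof. ∎

## C Proof of Theorem 2

Lemma 3(ii) and Lemma 4 apply for every $\lambda$. Put $\kappa=1+\sigma$ and $\xi_c=-1/\kappa$. By (4) and (5), $\mu_\star(s_\star)/w_\star(s_\star)=\kappa=1/(1-\tau)$. Part (b) therefore follows from Lemma 5.

At $\pi_\star$ only the state $s_\star$ contributes to $M_f$, so $M_\mu=g/\theta$ and $M_w=g/(\theta\kappa)$. For a near-optimal $\pi$, let $t=\nu/(\eta\theta)$. Then (12) gives
$$\xi'=\xi+1-t+O(\sqrt\eta),\qquad \hat y/(g\eta)=\xi+(1-t)/\kappa+O(\sqrt\eta).$$
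Since $\hat y\le0$ and $\nu\hat y=0$,
$$\begin{aligned}\nu=0&\implies \xi\le\xi_c+O(\sqrt\eta)\ \text{ and }\ \xi'=\xi+1+O(\sqrt\eta),\\ \nu>0&\implies \xi\ge\xi_c-O(\sqrt\eta)\ \text{ and }\ \xi'=-\sigma\xi+O(\sqrt\eta).\end{aligned} \tag{13}$$
The two branches of $T$ meet at $\xi_c$, where $T$ takes its maximum $\tau$. This proves (a) and the upper bound in (c). It remains to prove the lower bound, so assume $\sigma>1$.

### C.1 Orbits That Avoid the Turning Point

The interval $X=[-2\sigma,2]$ satisfies $T(X)\subseteq X$. For $\varepsilon\in(0,1)$, let
$$E_n(\varepsilon)=\{\xi\in X:|T^i\xi-\xi_c|\ge\varepsilon\text{ for }0\le i<n\}.$$
The *itinerary* $\mathbf j\in\{0,1\}^n$ of such a point has $j_i=1$ when $T^i\xi>\xi_c$. Let $|\mathbf j|=\sum_ij_i$, and let $\Omega_n$ be the set of itineraries of points in $E_n(\varepsilon)\cap[-\sigma,1]$.

**Lemma 6.** *$\sum_{\mathbf j\in\Omega_n}\sigma^{-|\mathbf j|}\to0$ as $n\to\infty$.*

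*Proof.* Let $\xi\in E_n(\varepsilon)$ have itinerary $\mathbf j$, and let $r\le\varepsilon$. The open interval of radius $r\sigma^{-|\mathbf j|}$ about $\xi$ stays within $r$ of the orbit of $\xi$ for $n$ steps and shares its itinerary. The map $T^n$ sends it affinely onto the interval of radius $r$ about $T^n\xi$.

First we show that the compact, forward-invariant set $E=\bigcap_nE_n(\varepsilon)$ is null. Otherwise it contains a density point $\xi$. The left branch adds one at each step, so the orbit of $\xi$ uses the right branch infinitely often. The intervals above, with $r=\varepsilon$, thus shrink to $\xi$. Hence the proportion of $E$ in $(T^n\xi-\varepsilon,T^n\xi+\varepsilon)$ tends to one.

Passing to a convergent subsequence of $T^n\xi$, we find that the closed set $E$ contains an interval. The images of this interval never meet $\xi_c$, so their lengths grow without bound. This is impossible inside $X$.

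Now pick one point for each $\mathbf j\in\Omega_n$ and take $r=\varepsilon/2$. The resulting intervals are disjoint and lie in $E_n(\varepsilon/2)$. So $\varepsilon\sum_{\mathbf j}\sigma^{-|\mathbf j|}\le\operatorname{Leb}E_n(\varepsilon/2)$, which tends to zero by the first part applied to $\varepsilon/2$. ∎

### C.2 The Lower Bound

**Step 1: Differentiate the two branches of CUP.** Apply the implicit function theorem to the means $\langle q,A\rangle_s$ and $\langle p_\nu,B\rangle_s$ in (8). It shows that $q$ and $p_\nu$ extend analytically in $(\pi,\eta,\nu)$ to a neighborhood of $\Pi\times\{0\}\times\{0\}$. Put $F_0(\pi)=q$.

Where $y=\eta=\nu=0$, we have $\partial_\nu\hat y_\pi(p_\nu)=-M_w\le-c_0$. Hence for small $|y|$ and $\eta$, the equation $\hat y_\pi(p_\nu)=0$ has a unique small real solution $\nu(\pi,\eta)$, which is analytic. Put $F_1(\pi)=p_{\nu(\pi,\eta)}$. When $\mathcal V(\pi)=O(\eta)$, CUP applies $F_0$ if its multiplier is zero. Otherwise $y=O(\eta)$ and it applies $F_1$.

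At $(\pi,\eta)=(\pi_\star,0)$,
$$DF_0=\mathrm{Id},\qquad DF_1=\mathrm{Id}-(\pi_\star B_\star)\otimes Dy/M_w .$$
Since $Dy[\pi_\star B_\star]=M_\mu$, we get $\det DF_1=1-\kappa=-\sigma$. So for small $\eta$, both maps are injective on a fixed ball about $\pi_\star$. At near-optimal policies,
$$|\det DF_j|=\sigma^j\big(1+O(\sqrt\eta)\big),\qquad j=0,1 .$$

Take $\Pi^\circ$ and $\Pi^\circ\cap\{|y|<c\}$ as the domains of $F_0$ and $F_1$. They are connected, because they correspond to convex sets of occupancy measures. The analytic determinants are nonzero near $\pi_\star$, so they are nonzero almost everywhere. Consequently, preimages of null sets under $F_0$ and $F_1$ are null.

**Step 2: Compare volumes.** Fix $\varepsilon\in(0,1)$, and choose $n$ so that the sum in Lemma 6 is at most $1/4$. Let $Z$ be the Borel set of policies whose whole forward orbit is near-optimal and satisfies $\xi\in[-\sigma,1]$ and $|\xi-\xi_c|\ge2\varepsilon$. CUP maps $Z$ into itself.

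For small $\eta$, (13) shows that an orbit in $Z$ has $|\xi_i-T^i\xi_0|\le\varepsilon$ for $i<n$. It also shows that the first $n$ branches used form the itinerary of $\xi_0$, which lies in $\Omega_n$. Partition $Z$ accordingly into sets $Z_{\mathbf j}$.

On $Z_{\mathbf j}$ the $n$-step map is injective, has Jacobian at least $\sigma^{|\mathbf j|}/2$ in absolute value, and takes values in $Z$. Therefore
$$\operatorname{Leb}Z=\sum_{\mathbf j\in\Omega_n}\operatorname{Leb}Z_{\mathbf j}\le2\sum_{\mathbf j\in\Omega_n}\sigma^{-|\mathbf j|}\operatorname{Leb}Z\le\tfrac12\operatorname{Leb}Z .$$
So $Z$ is null. By Step 1, the run from almost every feasible $\pi_0$ never enters $Z$.

**Step 3: Conclude.** For $k>K$ we have $\xi_k\le\tau+O(\sqrt\eta)<1$. If $\xi_k\ge\xi_c$, then $\xi_{k+1}\ge-\sigma\tau-O(\sqrt\eta)\ge-\sigma$. Otherwise $\xi_{k+1}\ge\xi_k+1/2$. So every run eventually stays in $[-\sigma,1]$.

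A run that never enters $Z$ must then have $|\xi_k-\xi_c|<2\varepsilon$ infinitely often. At those times $\xi_{k+1}\ge\tau-2\sigma\varepsilon-O(\sqrt\eta)$. Rescaling $\varepsilon$ proves (c). ∎

## D Proof of Theorem 3

**Step 1: Construct the CMDP.** Take states $s_1,s_2$ and actions $a\in\{0,1\}$. Let $\rho$ be uniform, and let every transition lead to $s_2$. For all policies,
$$\mu(s_1)=w(s_1)=\tfrac12,\qquad \mu_2:=\mu(s_2)=\frac{1+\gamma}{2(1-\gamma)},\qquad \kappa:=\frac{\mu_2}{w(s_2)}=\Big(1-\frac{2\gamma\lambda}{1+\gamma}\Big)^{-1}.$$
Since $\lambda>1/2$, we can fix $\gamma$ so that $\sigma:=\kappa-1>1$.

The reward is $a$ at $s_1$ and zero at $s_2$. The two costs, indexed by $\pm$, are $2\epsilon(a-\frac12)$ at $s_1$ and $\pm(a-\frac12)/\mu_2$ at $s_2$. Both budgets are zero. The constants $C_0,C_1,\Lambda,\bar z,N$ below do not depend on $\epsilon$. We fix $\epsilon>0$ small in terms of them, and only then take $\eta$ small.

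Put $x=\frac12-\pi(1|s_1)$ and $z=\pi(1|s_2)-\frac12$. Then $J=\frac14-\frac x2$ and $y_\pm=-\epsilon x\pm z$. The feasible set is the wedge $|z|\le\epsilon x$, and the unique optimum is its tip $(0,0)$.

Every feasible policy randomizes at $s_2$, so each cost advantage is nonzero on its support. Both constraints are active only at the tip. There the sum and difference of the cost advantages are nonzero and supported on different states. The CMDP is therefore regular.

The surrogate constraints read
$$|z'+\sigma z|\le\kappa\epsilon x'. \tag{14}$$
In particular $x'\ge0$. A margin only strengthens (14). In either form of the algorithm, the improvement step gives a positive policy $(\tilde x,z)$ with $\tilde x\le x$.

**Step 2: Find an escaping cone.** Define
$$C_1=1+5\kappa\sqrt{w(s_2)},\quad \sigma_1=\frac{1+\sigma}2,\quad \Lambda=\frac{C_1}{\sigma_1-1},\quad \bar z=\min\Big\{\frac1{8\sigma},\frac1{4(\Lambda+1)}\Big\},\quad \bar\beta=\frac\epsilon{3\kappa}.$$
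Suppose $0<|z|\le\bar z$ and $0\le x\le\Lambda|z|$. Consider the candidate $(x^\circ,z^\circ)=(x+|z|,-\sigma z)$, whose action probabilities lie in $[\frac14,\frac34]$.

For Bernoulli laws, $\mathrm{KL}(t_1,t_2)\le6(t_1-t_2)^2$ when $t_2\in[\frac14,\frac34]$. So the candidate has $\sqrt\chi\le3\kappa|z|$, while its surrogate costs equal $-\epsilon x^\circ\le-\epsilon|z|$. It is thus admissible for every margin coefficient in $[0,\bar\beta]$. By lower semicontinuity, a projection exists and is positive.

The $s_1$-term of the projection objective has second derivative at least $1/2$ and is minimized at $\tilde x\le x^\circ$. If $x'>x^\circ$, comparison with the candidate gives $\frac14(x'-x^\circ)^2\le6w(s_2)\kappa^2z^2$. In all cases, therefore,
$$0\le x'\le x+C_1|z|\le(\Lambda+C_1)|z|=\Lambda\sigma_1|z| .$$
For small $\epsilon$, (14) now gives $|z'|\ge(\sigma-\kappa\epsilon\Lambda\sigma_1)|z|\ge\sigma_1|z|$. Hence $0\le x'\le\Lambda|z'|$.

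The iterates thus remain in the cone while $|z|$ grows geometrically, until $|z|>\bar z$. At that time
$$\mathcal V\ge|z|-\epsilon x\ge(1-\epsilon\Lambda)\bar z\ge\bar z/2=:v_0 .$$
This proves (b), with the open set $\{0<x<\Lambda|z|,\ |z|<\bar z\}$. For (a), it remains to show that almost every feasible start leads into the cone.

**Step 3: Classify the updates.** Return to (2)–(3), and let $|z|\le\bar z$. The positive policy $(\frac14,-\sigma z)$ satisfies (14) strictly, so multipliers $\nu_\pm\ge0$ exist. With $H(t)=\frac14-t^2$, the conditions (8) become
$$x=\tilde x+\eta H(\tilde x),\quad x'=\tilde x+2\epsilon(\nu_++\nu_-)H(x'),\quad z=z'+(\nu_+-\nu_-)H(z')/\mu_2 . \tag{15}$$
For small $\epsilon$, (14) gives $|z'|\le1/4$, so $H(z')\ge3/16$. The *type* of an update is its number of positive multipliers.

- In type 0, $(x',z')=(\tilde x,z)$, and this policy is feasible by (14).
- In type 2, $(x',z')=(0,-\sigma z)$.
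- In type 1, let $\nu_\varsigma>0$ with $\varsigma=\pm$. Equality in the corresponding constraint and (15) give $0<\varsigma(z-z')=\kappa(\varsigma z-\epsilon x')$. Hence $\varsigma z=|z|>\epsilon x'$, and with $C_0=3\kappa\mu_2$,
$$\varsigma z'=\epsilon x'-\sigma(|z|-\epsilon x'),\qquad 0\le x'-\tilde x\le C_0\epsilon(|z|-\epsilon x'). \tag{16}$$

In every type, $|z'|\le\sigma|z|$ and $x'\ge x-\eta/4$.

**Step 4: Reach an update of type 2.** Feasible policies have $|z|\le\epsilon/2\le\bar z$. Suppose the current policy is feasible and $x\ge\sigma\eta$. Then $x'\ge3\sigma\eta/4$, which excludes type 2.

In type 1 we have $0<|z|-\epsilon x'\le\epsilon(x-x')\le\epsilon\eta/4$. So (16) gives $0\le\varsigma z'\le\epsilon x'$ and $x-x'\ge\eta H(\tilde x)/(1+C_0\epsilon^2)$. In both remaining types, therefore, feasibility is preserved and $x$ decreases by at least $\eta H(x_0)/2>0$. The run thus reaches a feasible policy with $x<\sigma\eta$.

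Let $N=\lceil10\sigma\rceil$. During the next $N$ updates, $|z|\le\sigma^{N+1}\epsilon\eta\le\bar z$. Take $\epsilon$ so small that $C_0\sigma^{N+1}\epsilon^2\le1/10$. As long as no update has type 2, induction gives $H(\tilde x)\ge1/5$, and by (16), $x$ decreases by at least $\eta/10$ per update. Since $x\ge0$, one of these $N$ updates must have type 2.

**Step 5: Remove a null set.** The first update of type 2 lands in the cone of Step 2, unless $z=0$ just before it. Updates of type 0, and of type 1 with a fixed sign $\varsigma$, have smooth left inverses. In type 0, $z=z'$ and $\tilde x=x'$. In type 1,
$$z=\frac{\varsigma\kappa\epsilon x'-z'}\sigma,\qquad \tilde x=x'-2\epsilon\mu_2\,\varsigma(z-z')\frac{H(x')}{H(z')} .$$
In both cases $x=\tilde x+\eta H(\tilde x)$.

The initial policies that reach $\{z=0\}$ through such updates therefore lie in countably many smooth images of subsets of a line. These form a null set. Every other feasible $\pi_0\in\Pi^\circ$ enters the cone, and Step 2 proves (a). ∎
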